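# Query Answering with Uncovered Order Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Query answering with linear orders under base-covered guarded negation constraints is known to be decidable when each comparison in the query is covered by an ordinary atom, and undecidable in general. We ask which acyclic patterns of *uncovered* comparisons can be allowed in the disjuncts of a query. A pattern preserves decidability exactly when it is a *non-strict star*: $x\le y_1,\dots,x\le y_k$, or its mirror image, in a single order. If the orders may have ties, the decidable patterns are exactly the stars, strict or not. The classification is the same for finite and for unrestricted entailment. The decidable cases are 2EXPTIME-complete, and coNP-complete in data complexity.

## 1 Introduction

In *query answering* we are given facts, constraints and a query, and must decide whether the query holds in all models of the facts and constraints. Guarded constraint languages make this decidable, but they cannot say that a relation is a linear order. Amarilli, Benedikt, Bourhis and Vanden Boom [2016] added linear orders as distinguished relations. They proved decidability under a *base-coveredness* condition: the two variables of a comparison in a query or rule body must occur together in an ordinary atom. They also showed that simply dropping this condition on queries gives undecidability.

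Coveredness excludes comparisons between different records, such as "some employee earns at least as much as the head of her department". So it is natural to ask how much of it is needed. The undecidability proof of Amarilli et al. suggests that there is no room, since it starts from a union of queries with at most two uncovered comparisons each, and a single one suffices to build its grid. But that proof uses $w<w'$ to detect that two elements differ. It does not apply to $w\le w'$.

Several lines of work concern comparisons in queries. Inequalities cause undecidability for guarded negation [Bárány et al., 2012] and for lightweight description logics [Gutiérrez-Basulto et al., 2015]. Positive results for DL-Lite with datatypes restrict the datatype or the ontology [Savković and Calvanese, 2012; Baader et al., 2017]. Closest in spirit, Hernich, Lemos and Wolter [2017] classify patterns of comparisons over $(\mathbb Q,\le)$ for DL-Lite. Theirs is a P/coNP dichotomy for queries whose matches stay near the data, such as rooted queries. Here matches may lie anywhere, arities are arbitrary, and decidability itself is at stake.

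Our main contribution is a complete classification of the acyclic patterns of uncovered comparisons, for base-covered guarded negation constraints.

- Each disjunct of the query may contain one star of uncovered non-strict comparisons, at no cost in complexity. Different disjuncts may use different orders and opposite directions.
- For every other pattern there are fixed guarded rules and a fixed conjunctive query with that pattern for which the problem is undecidable. This includes the range condition $x\le y\le z$.
- If distinct elements may be tied, as when they are ordered by a numerical attribute, then strict stars become decidable too, and no other pattern does.

Thus $x<y$ is on the undecidable side for linear orders, while $x<y\vee x=y$ is on the decidable side. All results also hold for entailment over finite structures. Amarilli et al. left finite entailment open, and our results settle it for base-covered constraints and queries over linear orders.

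For the upper bounds we summarize each part of a query by one threshold value, and give local axioms for these values. Propagating extremal values is a familiar way to evaluate comparisons on a given database (see, e.g., [Wang and Yi, 2022]). We combine it with the order abstraction used for concrete domains [Lutz and Miličić, 2007] and with the finite model theory of guarded logics. For the lower bounds, where equality tests are unavailable, we represent a counter by the number of steps that a sequence of colours winds around a triangle.

## 2 Preliminaries

A signature consists of *base relations* and finitely many *orders*. Order $j$ provides the *comparisons* $x\le_j y$ and $x<_j y$, where $x<_jy$ means that $y\le_jx$ fails. A structure is *linear* if every $\le_j$ is a linear order on its domain. It is a structure *with ties* if every $\le_j$ is a total preorder, so linear structures are a special case. Queries are Boolean conjunctive queries (CQs) and their unions (UCQs). Formulas may use equality but not constants.

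**Problems considered.** The input is a finite set of facts $\mathcal F_0$, a sentence $\Sigma$ and a UCQ $Q$. The problem $\mathsf{QAlin}$ asks whether $Q$ holds in every linear structure that contains $\mathcal F_0$ and satisfies $\Sigma$. The problem $\mathsf{QAtie}$ asks the same for structures with ties. Their *finite variants* consider finite structures only. We write $\mathrm{elems}(\mathcal F_0)$ for the elements of $\mathcal F_0$, and assume without loss of generality that $\mathcal F_0\ne\emptyset$.

**Guarded logics.** A *base guard* for some variables is a base atom or equality containing them all. The logic $\mathsf{BaseCovGNF}$ of Amarilli et al. is built from atoms using $\wedge$, $\vee$, $\exists$ and negations $\alpha\wedge\neg\varphi$, where $\alpha$ is a base guard for the free variables of $\varphi$. Each comparison under an odd number of negations must be conjoined with a base guard for its variables.

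The logic contains all *guarded rules* $\forall\vec x\,(\text{body}\to\exists\vec y\ \text{head})$, by which we mean that body and head are conjunctions of atoms and one base atom of the body contains $\vec x$. A CQ is *base-covered* if it contains a base guard for each of its comparisons.

**Patterns.** A *pattern* $P$ is a finite set of comparisons between variables such that, for each $j$, the comparisons of order $j$ form an acyclic digraph $P_j$. Arcs go from the left variable (the *tail*) to the right variable (the *head*). For linear orders acyclicity is no loss, since a cycle is unsatisfiable or forces its variables to be equal.

A pattern is a *star* if its comparisons use a single order and either all have the same tail or all have the same head. This common variable is the *centre*. A star is *non-strict* if it does not use $<$. The empty pattern is a non-strict star.

A CQ *has pattern $P$* if it is obtained from a base-covered CQ by adding a renamed copy of $P$ as conjuncts. For a set $\mathcal P$ of patterns, a *$\mathcal P$-query* is a UCQ each of whose disjuncts is base-covered or has a pattern in $\mathcal P$.

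**Examples.**

- $\exists e\,d\,m\,s\,t\ \big(\mathrm{Works}(e,d)\wedge\mathrm{Heads}(m,d)\wedge\mathrm{Sal}(e,s)\wedge\mathrm{Sal}(m,t)\wedge t\le s\big)$ is not base-covered. Its pattern is a non-strict star.
- The patterns $\{x\le y,\ y\le z\}$, $\{x\le y,\ x'\le y'\}$ and $\{x\le_1y,\ x\le_2y\}$ are not stars.
- The fact $R(a,b)$ and the rule $R(x,y)\to\exists z\,(R(y,z)\wedge y<z)$ have only infinite models. So finite and unrestricted entailment differ.

**Results used.** We rely on two theorems about the guarded fragment GF and its fixpoint extension. The *width* of a sentence is the largest number of free variables of a subformula.

- **(F1)** If $\varphi\in\mathrm{GF}$, $Q$ is a UCQ and $\varphi\wedge\neg Q$ is satisfiable, then it has a finite model [Bárány et al., 2014, Theorem 1.2].
- **(F2)** Satisfiability and finite satisfiability of guarded fixpoint sentences of size $n$ and width $w$ are decidable in time $2^{\mathrm{poly}(n)\cdot2^{\mathrm{poly}(w)}}$ [Grädel and Walukiewicz, 1999; Bárány and Bojańczyk, 2012, Theorems 2 and 3 and Proposition 4].

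Our classification is the following. It is summarized in Table 1.

**Theorem 1.** *Let $\mathcal P$ be a finite set of patterns, and consider $\mathsf{BaseCovGNF}$ constraints and $\mathcal P$-queries.*

1. *$\mathsf{QAlin}$ is decidable iff every pattern in $\mathcal P$ is a non-strict star.*
2. *$\mathsf{QAtie}$ is decidable iff every pattern in $\mathcal P$ is a star.*

*The same holds for the finite variants. All decidable cases are 2EXPTIME-complete, and coNP-complete in data complexity.*

| Pattern allowed | $\mathsf{QAlin}$ | $\mathsf{QAtie}$ |
|---|---|---|
| non-strict star | coNP-c / 2EXP-c | coNP-c / 2EXP-c |
| star with a strict comparison | undecidable | coNP-c / 2EXP-c |
| not a star | undecidable | undecidable |

*Table 1: Data / combined complexity, for both finite and unrestricted entailment.*

## 3 Decidability results for stars

**Theorem 2.** *Let $\Sigma$ range over $\mathsf{BaseCovGNF}$, and $Q$ over UCQs in which each disjunct has a star pattern. Then $\mathsf{QAtie}$ and its finite variant are in 2EXPTIME, and in coNP for fixed $\Sigma$ and $Q$. The same holds for $\mathsf{QAlin}$ and its finite variant if the stars are non-strict.*

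We first simplify the constraints. A *clause* is a sentence
$$\forall\vec x\,\big(\alpha(\vec x)\to\chi(\vec x)\vee\exists\vec y\,\beta(\vec x,\vec y)\big),$$
where $\alpha$ and $\beta$ are relational base atoms containing all the variables shown, $\chi$ is quantifier-free, and the last disjunct may be absent.

**Lemma 3.** *From $\Sigma$ and $Q$ as in Theorem 2, we can compute in exponential time a polynomial-size set $\Gamma$ of clauses and a UCQ $Q'$ with the following properties.*

1. *Each disjunct of $Q'$ has polynomial size and no equalities, and each of its variables occurs in a base atom. Its comparisons use one order and share their tail or share their head.*
2. *For every $\mathcal F_0$, the given problem has a (finite) countermodel iff $\mathcal F_0'\wedge\Gamma\wedge\neg Q'$ has a (finite) model with ties. Here $\mathcal F_0'$ is $\mathcal F_0$ with its comparison facts renamed to base facts.*

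The proof is in Appendix A. It is the only place where non-strictness is used: breaking ties removes $\le$-facts, so it cannot create a match of a non-strict query. From now on we write $\mathcal F_0$ for $\mathcal F_0'$.

A *valued structure* has base relations and *attributes*, which are functions from tuples of a fixed arity to $\mathbb R$. We let the part $\chi$ of a clause compare attribute terms. Order $j$ is represented by a unary attribute $\mathrm{val}_j$.

**Threshold axioms.** Fix a disjunct $q$ of $Q'$. Let $B$ be its set of base atoms, and suppose that its comparisons are $x\lhd_ky_k$, with ${\lhd_k}\in\{<,\le\}$, in the order represented by $\mathrm{val}$. If there are no comparisons, let $x$ be any variable of $q$. Attach the $k$-th comparison to one atom of $B$ that contains $y_k$.

For nonempty $S\subseteq B$, the *boundary* $\partial S$ lists the variables of $S$ that equal $x$ or also occur in $B\setminus S$. In particular $\partial B=(x)$. We introduce a nullary attribute $\top_q$, and for each $S$ an attribute of arity $|\partial S|$. We write $e_S$ for this attribute applied to $\partial S$. Informally, $e_S$ is the least value for the centre at which the part $S$ of the query cannot be matched. The axioms are:

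- **(T0)** $\mathrm{val}(z)<\top_q$.
- **(T1)** $\alpha\to\neg\big(e_{\{\alpha\}}<\top_q\ \wedge\ \bigwedge_{k\text{ attached to }\alpha}e_{\{\alpha\}}\lhd_k\mathrm{val}(y_k)\big)$, for each $\alpha\in B$.
- **(T2)** $e_S\le e_{S\cup S'}\ \vee\ e_{S'}\le e_{S\cup S'}$, for disjoint nonempty $S,S'\subseteq B$.
- **(T3)** $e_B\le\mathrm{val}(x)$.

For a disjunct whose comparisons share their head, we use the same axioms with the order of the reals reversed. Let $\Theta$ be the set of all these quantifier-free formulas, over all disjuncts. We say that $\Theta$ *holds on* a set $X$ if it holds under all assignments of its variables into $X$.

The key point is that it suffices to enforce $\Theta$ locally.

**Lemma 4.** *$\mathcal F_0\wedge\Gamma\wedge\neg Q'$ has a (finite) model with ties iff some (finite) valued structure contains $\mathcal F_0$, satisfies $\Gamma$, and is such that $\Theta$ holds on $\mathrm{elems}(\mathcal F_0)$ and on the elements of each fact.*

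It remains to reason about clauses with attributes.

**Lemma 5.** *Let $\Delta$ be a set of clauses with attributes, of size $n$, in which arities and numbers of variables per clause are at most $w$. Let $G_0$ be a base relation. We can decide in time $2^{\mathrm{poly}(n)\cdot2^{\mathrm{poly}(w)}}$ whether $\Delta$ has a model in which $G_0$ is nonempty. The same holds for finite models.*

These lemmas are proved in Appendices B and C.

*Proof of the combined complexity bound.* Take a fresh relation $G_0$ of arity $|\mathrm{elems}(\mathcal F_0)|$. Let $\Delta$ consist of:

- the clauses of $\Gamma$;
- a clause saying that the entries of any $G_0$-fact are distinct and carry a copy of $\mathcal F_0$;
- for each base relation $R$, including $G_0$, a clause saying that $\Theta$ holds on the elements of each $R$-fact.

By Lemmas 3 and 4, there is a (finite) countermodel iff $\Delta$ has a (finite) model with $G_0$ nonempty. The size of $\Delta$ is exponential in the input and $w$ is polynomial, so Lemma 5 gives 2EXPTIME. ∎

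**Data complexity.** Fix $\Sigma$ and $Q$. Let $\Delta_0$ consist of $\Gamma$ and the clauses saying that $\Theta$ holds on each fact. The *type* of a tuple records the equalities and base facts among its entries, and the order of all attribute terms over these entries. Let $\mathcal T$ be the set of types of the argument tuples of facts in (finite) models of $\Delta_0$. This is a fixed finite set.

Given $\mathcal F_0$, guess a valued structure $\mathcal C\supseteq\mathcal F_0$ with domain $\mathrm{elems}(\mathcal F_0)$. There are polynomially many attribute terms and only their order matters, so the guess has polynomial size. Accept if $\Theta$ holds on all of $\mathcal C$ and the tuple of every fact of $\mathcal C$ has its type in $\mathcal T$. If there is a (finite) countermodel, the structure from Lemma 4 restricts to an accepted guess.

Conversely, let $\mathcal C$ be accepted. For each fact of $\mathcal C$, take a fresh (finite) model of $\Delta_0$ with a tuple of the same type. Rescale its attributes by an increasing bijection of $\mathbb R$ so that they agree with $\mathcal C$ on this tuple, and glue it to $\mathcal C$ along the tuple. Give arbitrary values to attribute terms that remain undefined.

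Since the types agree, $\mathcal C$ and each glued model are induced substructures of the union. Every fact of the union lies in a glued model, so $\Delta_0$ holds. Also $\Theta$ holds on $\mathrm{elems}(\mathcal F_0)$. Lemmas 3 and 4 now give a (finite) countermodel. This completes the proof of Theorem 2. ∎

**Hardness.** The matching lower bounds hold for guarded negation without any comparisons, where finite and unrestricted entailment coincide [Bárány et al., 2012; 2015].

**Consequences.** Taking all stars to be empty answers the question on finite entailment in the base-covered linear order case.

**Corollary 6.** *The finite variant of $\mathsf{QAlin}$, for $\mathsf{BaseCovGNF}$ constraints and base-covered UCQs, is 2EXPTIME-complete, and coNP-complete in data complexity.*

Coveredness can also be relaxed in constraints. A *star rule* is an existential rule whose body has a star pattern and contains a base guard $\alpha(\vec z)$ for the variables shared with the head.

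**Corollary 7.** *Theorem 2 still holds if $\Sigma$ may also contain star rules, with non-strict stars in the case of $\mathsf{QAlin}$.*

*Proof.* Take a fresh relation $N$. Replace the rule by $\forall\vec z\,(\alpha\to N(\vec z)\vee\exists\vec y\ \text{head})$, which is in $\mathsf{BaseCovGNF}$. Add to $Q$ the existential closure of $\text{body}\wedge N(\vec z)$. Every new countermodel satisfies the rule. Every old countermodel becomes a new one when $N$ holds of the $\alpha$-tuples at which the head fails. ∎

## 4 Undecidability results for the other patterns

The next theorem completes the proof of Theorem 1.

**Theorem 8.** *Let $P$ be a pattern that is not a non-strict star. There are a fixed set $\Sigma$ of guarded rules and a fixed CQ*
$$Q_P=\exists c\,\vec u\,\vec v\ \big(U(c,\vec u)\wedge V(c,\vec v)\wedge P\big)$$
*such that $\mathsf{QAlin}$ and its finite variant are undecidable, given $\mathcal F_0$. If $P$ is not a star, the same holds for $\mathsf{QAtie}$ and its finite variant.*

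Renumbering or reversing orders does not affect this statement. We begin with non-stars. Each of them can emulate a range condition, as shown in Appendix D.

**Lemma 9.** *Let $P$ be a pattern that is not a star. After renumbering and reversing orders, there are $b\in\{1,2\}$, a partition of the variables of $P$ into $\vec u$ and $\vec v$, and conjunctions $\lambda(x,z,\vec u,\vec s)$ and $\rho(y,\vec v,\vec s)$ of comparisons and equalities, such that:*

1. *In every structure with ties, $\lambda\wedge\rho\wedge x\le_1y\wedge y\le_bz$ implies $P$.*
2. *For every $N$, some finite linear structure has elements $\vec s$ and $p_0<_1\dots<_1p_N$, and tuples $\vec u_{ik}$ and $\vec v_l$ for $0\le i\le k\le N$ and $0\le l\le N$, with the following properties. The formulas $\lambda(p_i,p_k,\vec u_{ik},\vec s)$ and $\rho(p_l,\vec v_l,\vec s)$ hold, and $P(\vec u_{ik},\vec v_l)$ holds only if $i\le l\le k$.*

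**Definition of the reduction.** Fix a deterministic two-counter machine $M$ with halting states $\mathrm{acc}$ and $\mathrm{rej}$, such that the sets of $m$ for which $M$ accepts, respectively rejects, from counters $(m,0)$ are recursively inseparable. Such a machine exists by the simulation of Minsky [1967].

We use base relations $I,K,F$, and $C_q$ for each state $q$. They all carry the extra arguments $(o,c_0,c_1,c_2,\vec s)$, which every rule passes on unchanged and which we do not display. Unindexed comparisons refer to order 1, and colours $i$ are taken modulo 3. Define
$$\begin{aligned}\mathrm{Pt}_i(p)&:=K(p,c_i)\wedge I(p,p,c_{i+1})\wedge I(p,p,c_{i+2}),\\ \mathrm{Ed}_i(p,p')&:=p<p'\wedge\mathrm{Pt}_i(p)\wedge\mathrm{Pt}_{i+1}(p')\wedge I(p,p',c_{i+2})\wedge F(p',p).\end{aligned}$$
Intuitively, $K$ gives the colour of a point, and $I$ forbids a colour inside an interval.

If state $q$ increments the first counter and goes to $q'$, we include for each $i$ the rule
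$$C_q(x,y)\wedge K(x,c_i)\to\exists z\,\big(\mathrm{Ed}_i(x,z)\wedge C_{q'}(z,y)\big).$$
If $q$ goes to $q'$ when the first counter is zero, and otherwise decrements it and goes to $q''$, we include for each $i$ the rules
$$\begin{aligned}C_q(x,y)\wedge x\le o&\to C_{q'}(x,y),\\ C_q(x,y)\wedge K(x,c_{i+1})\wedge o<x&\to\exists w\,\big(o\le w\wedge\mathrm{Ed}_i(w,x)\wedge C_{q''}(w,y)\big).\end{aligned}$$
The second counter is treated symmetrically. We add $C_{\mathrm{rej}}(x,y)\to Q_P$, and two *interface rules*:
$$I(x,z,c)\to\exists\vec u\,\big(U(c,\vec u)\wedge\lambda\big),\qquad K(y,c)\to\exists\vec v\,\big(V(c,\vec v)\wedge\rho\big).$$
Equalities in heads can be removed by substitution. All rules are guarded.

For input $m$, the set $\mathcal F_0$ has elements $o=p_0,p_1,\dots,p_m$ and $c_0,c_1,c_2,\vec s$. Its facts are $\mathrm{Pt}_0(p_0)$, $\mathrm{Ed}_k(p_k,p_{k+1})$ for $k<m$, and $C_{q_0}(p_m,p_0)$, where $q_0$ is the initial state. By inseparability, it suffices to prove the next two claims.

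**If $M$ accepts, there is a finite linear countermodel.** Let $N$ be the largest counter value in the run. Take the structure of Lemma 9(2), and add $c_0,c_1,c_2$ anywhere in the orders. Add $\mathrm{Pt}_0(p_0)$, the facts $\mathrm{Ed}_k(p_k,p_{k+1})$ for $k<N$, and $C_q(p_k,p_l)$ for each configuration $(q,k,l)$ of the run. Add $U(c,\vec u_{ik})$ for each $I(p_i,p_k,c)$, and $V(c,\vec v_l)$ for each $K(p_l,c)$.

All rules hold. A match of $Q_P$ would give $I(p_i,p_k,c)$ and $K(p_l,c)$ with $i\le l\le k\le i+1$. This is impossible, since $c$ is the colour of neither $p_i$ nor $p_k$.

**If $M$ rejects, $Q_P$ holds in every model with ties.** Suppose that some model violates $Q_P$. The interface rules and Lemma 9(1) give:

$(*)$ There are no facts $I(x,z,c)$ and $K(y,c)$ with $x\le_1y\le_bz$.

Call $p$ a *point of colour $i$* if $\mathrm{Pt}_i(p)$ holds, and $(p,p')$ an *edge of colour $i$* if $\mathrm{Ed}_i(p,p')$ holds. If $p\le_1p'$ are points of different colours, then $(*)$ with $x=z=p$ and $y=p'$ gives $p<_bp'$. This has two consequences.

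- Points that are tied in order 1 have the same colour. In particular, each point has only one colour.
- If $(p,p')$ is an edge of colour $i$, no point $y$ of colour $i+2$ satisfies $p\le y\le p'$. Otherwise $y<_bp'$, against $(*)$.

Starting from $C_{q_0}(p_m,p_0)$, the rules yield a sequence of $C$-facts that continues until it reaches a halting state. Each step keeps the counters or moves one of them along an edge. Fix a finite prefix of the sequence. Let $W$ consist of $p_0,\dots,p_m$ and the points in this prefix. Then $W$ is connected by edges, and all its elements are $\ge o$.

List the tie classes of $W$ in increasing order as $W_0\ni o,W_1,W_2,\dots$ Define a *height* by $h(W_0)=0$, letting $h(W_{k+1})-h(W_k)$ be the member of $\{-1,0,1\}$ congruent modulo 3 to the difference of their colours.

Between the ends of an edge $(p,p')$ of colour $i$, only the colours $i$ and $i+1$ occur. The classes there have height $h(p)$ if their colour is $i$, and height $h(p)+1$ otherwise. In particular $h(p')=h(p)+1$.

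No height is negative. Indeed, let $W_k$ be the first class of negative height. By connectivity, some edge $(p,p')$ in $W$ has $p$ before $W_k$ and $p'$ in or after $W_k$. Then $h(W_k)\ge h(p)\ge0$, a contradiction.

So the heights start at $(m,0)$, and increments and decrements change them correctly. A zero branch is taken only when $x\le o$, so that $h(x)=0$. A decrement is taken only when $h(x)=h(w)+1\ge1$. Hence every prefix follows the run of $M$. The sequence therefore reaches $C_{\mathrm{rej}}$, and $Q_P$ holds, a contradiction.

**Stars with a strict comparison.** Here we use the known idea that strictness expresses a functional dependency in linear structures, which leads to undecidability (compare [Chandra and Vardi, 1985; Gutiérrez-Basulto et al., 2015; Amarilli et al., 2016]).

We may assume that $P$ uses order 1, that its centre $u$ is the common tail, and that it contains $u<v$. Let $\vec v=(v)$, let $\vec u$ list the other variables, and let $\vec s$ be empty. Replace the interface rules by
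$$F(z,x)\to\exists\vec u\,\Big(U(z,\vec u)\wedge u=x\wedge\bigwedge_{w\in\vec u,\ w\ne u}x<w\Big),\qquad F(z,x)\to V(z,x).$$

If $M$ accepts, take the chain $p_0,\dots,p_N$ and the run as before, with fresh witnesses $w$ above the chain. As $F$ is functional, a match of $Q_P$ would identify $u$ and $v$, contradicting $u<v$.

Now suppose that $M$ rejects and a linear model violates $Q_P$. Then $F$ is functional, since $F(z,x)$, $F(z,x')$ and $x<x'$ would give a match. By induction along the sequence of $C$-facts, each counter element has a unique strictly descending $F$-path to $o$, whose length is the counter value in the run of $M$. An increment extends the path. The test $x\le o$ succeeds exactly when the path is empty. By functionality, a decrement moves to the next element of the path. Again $C_{\mathrm{rej}}$ is reached, a contradiction. This proves Theorem 8. ∎

## 5 Conclusion

Under base-covered guarded negation constraints, the patterns that may be left uncovered are exactly the non-strict stars, or all stars when ties are allowed. This holds over finite and over arbitrary structures, with the same complexity as for covered queries.

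The classification concerns patterns, so a particular query with a non-star pattern may still be decidable because of its base atoms. We leave open a classification of individual queries. We have also not treated the combination of stars with the transitive relations of Amarilli et al.

## A Normal form (Proof of Lemma 3)

We adapt the usual structural transformation for guarded negation [Bárány et al., 2015].

**Preparation.** Introduce a unary relation $\mathrm{Dom}$, with clauses putting the arguments of all base facts in $\mathrm{Dom}$. This includes the facts of the relations introduced below. Every variable of the final query will occur in a base atom, so elements outside $\mathrm{Dom}$ can be deleted from any model. We may therefore treat $\mathrm{Dom}$ as the whole domain, and replace equality guards by $\mathrm{Dom}$-atoms after identifying their variables.

For each comparison symbol, introduce a binary base relation and a clause saying that it implies the comparison. These relations are used in $\mathcal F_0'$.

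Each negative comparison $\kappa$ of $\Sigma$, and each comparison $\kappa$ of $Q$ outside the stars, has a base guard $\alpha(\vec z)$. Replace $\kappa$ by a fresh atom $R(\vec z)$, and add the clause $\alpha\to\neg\kappa\vee R(\vec z)$.

**Removing negations.** For each occurrence $\nu=\alpha(\vec z)\wedge\neg\psi$ in $\Sigma$, take a fresh atom $R_\nu(\vec z)$. Let $\psi^\circ$ be $\psi$ with its maximal guarded negations replaced by their atoms. It is positive existential, so it is equivalent to some $\exists\vec y\,\chi$ with $\chi$ quantifier-free.

- If $\nu$ occurs positively, add the clause $R_\nu\to\alpha$, and add $\exists\vec z\,(R_\nu\wedge\psi^\circ)$ to the query. Here $\psi^\circ$ has no comparisons.
- If $\nu$ occurs negatively, add $\alpha\to R_\nu\vee\exists\vec y\,G(\vec z,\vec y)$ and $G(\vec z,\vec y)\to\chi$, with $G$ fresh.

Similarly, write $\Sigma^\circ$ as $\exists\vec y\,\chi$ and add $\mathrm{Dom}(z)\to\exists\vec y\,G(z,\vec y)$ and $G(z,\vec y)\to\chi$. Convert the query to a UCQ, eliminate equalities by identifying variables, and add a $\mathrm{Dom}$-atom for each variable. This gives $Q'$, which satisfies (1).

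A countermodel expands to a model of $\Gamma\wedge\neg Q'$ by giving each fresh relation its intended meaning. Conversely, in a model of $\Gamma\wedge\neg Q'$, induction shows that $R_\nu$ implies $\nu$ for positive occurrences, and that $\nu$ implies $R_\nu$ for negative ones. So $\Sigma\wedge\neg Q$ holds. This proves (2) for $\mathsf{QAtie}$.

**Linear orders.** For $\mathsf{QAlin}$, add clauses saying that two arguments of a base fact that are tied in some order are equal. Linear structures satisfy them.

Given a model of $\Gamma\wedge\neg Q'$ with ties, refine each preorder to a linear order. Comparisons within a base fact are unchanged, so $\Gamma$ still holds. The relations $\le_j$ only shrink and $Q'$ does not use $<_j$, so $Q'$ is still false. All these steps preserve finiteness. ∎

## B Threshold axioms (Proof of Lemma 4)

**From a model to thresholds.** By Löwenheim–Skolem, take a countable model, finite if one exists. Represent each order by values in $(-1,1)$ so that each value is isolated from the others. To do so, embed the lexicographic product of the quotient order with $\{0,1,2\}$ into $(-1,1)$ and keep the middle copies.

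Fix a disjunct $q$ with a common tail. The other case is symmetric under $r\mapsto-r$. Let $D$ be the set of values of its order. Say that $r\in D$ *fits* $(S,\vec a)$ if the atoms of $S$ have a match $\mu$ with $\mu(\partial S)=\vec a$ and $r\lhd_k\mathrm{val}(\mu(y_k))$ for all $k$ attached to atoms of $S$. We do not require $r=\mathrm{val}(\mu(x))$. Put $\top_q=1$ and
$$e_S(\vec a)=\inf\big(\{r\in D: r\text{ does not fit }(S,\vec a)\}\cup\{1\}\big).$$
We check that $\Theta$ holds under every assignment. Axiom (T0) is clear.

For (T1), suppose that $\alpha$ holds, and that $e=e_{\{\alpha\}}$ satisfies $e<1$ and $e\lhd_k\mathrm{val}(y_k)$ for all attached $k$. If the infimum is attained, let $r=e$. Otherwise $e$ is a limit of other values, so $e\notin D$ and all these comparisons hold strictly. In that case let $r$ be a non-fitting value sufficiently close to $e$. Either way, $r$ is non-fitting and satisfies the attached comparisons. But then the given match of $\alpha$ shows that $r$ fits, a contradiction.

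For (T2), suppose that $e_{S\cup S'}<\min(e_S,e_{S'})$. Some $r<\min(e_S,e_{S'})$ does not fit $S\cup S'$, yet it fits both $S$ and $S'$. The two matches agree on their common variables, which lie in $\partial S\cap\partial S'$. Since
$$\partial(S\cup S')\subseteq\partial S\cup\partial S',\tag{1}$$
their union shows that $r$ fits $S\cup S'$, a contradiction.

For (T3), the value $\mathrm{val}(a)$ does not fit $(B,a)$, because $q$ has no match.

**Unravelling.** Conversely, let $\mathcal A$ be a valued structure as in the lemma. Form the tree of sequences $X_0X_1\dots X_n$, where $X_0=\mathrm{elems}(\mathcal F_0)$ and each later $X_i$ is the set of elements of a fact. The *bag* of such a node is a copy of the substructure induced on $X_n$, including its attributes. It shares the elements of $X_{n-1}\cap X_n$ with its parent, and its other elements are fresh.

Let $\mathcal A^*$ be the union of the bags. The bags containing a given element form a connected subtree, every fact lies in a bag, and $\Theta$ holds on every bag. The root contains $\mathcal F_0$. The clauses of $\Gamma$ hold, because $\chi$ is evaluated within a bag and each required $\beta$-fact occurs in a child.

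**The query fails in $\mathcal A^*$.** Suppose that $\mu$ is a match of a disjunct $q$, say with a common tail $x$. Let $r=\mathrm{val}(\mu(x))$. Re-root the tree at a bag containing $\mu(x)$, and assign each atom of $B$ to a bag containing its image. Let $S_t$ be the set of atoms assigned in the subtree of node $t$.

If $t$ is not the root, each element of $\mu(\partial S_t)$ occurs both inside and outside this subtree. So it lies in the bags of $t$ and of its parent.

We show that $r<e_{S_t}$ under $\mu$ whenever $S_t\ne\emptyset$, by induction upwards over these finitely many nodes. First let $\alpha$ be assigned to $t$. If $e_{\{\alpha\}}\le r$, then $e_{\{\alpha\}}<\top_q$ by (T0), and $e_{\{\alpha\}}\lhd_k\mathrm{val}(\mu(y_k))$ for all attached $k$. This contradicts (T1). So $r<e_{\{\alpha\}}$.

Now $S_t$ is a disjoint union of such singletons and of the nonempty sets $S_{t'}$ for children $t'$. Each part has threshold above $r$, and its boundary is mapped into the bag of $t$. By (1), the boundary of any union of parts is also mapped into this bag. Repeated use of (T2) therefore gives $r<e_{S_t}$.

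At the root we obtain $r<e_B$, contradicting (T3). So $\mathcal A^*$ satisfies $\mathcal F_0\wedge\Gamma\wedge\neg Q'$.

**Finite models.** If $\mathcal A$ is finite, each $\mathrm{val}_j$ takes finitely many values in $\mathcal A^*$. Introduce a unary relation $D_{j,r}$ for each such value $r$. In $\Gamma$ and $Q'$, replace $x\lhd_jy$ by $\bigvee_{r\lhd r'}\big(D_{j,r}(x)\wedge D_{j,r'}(y)\big)$.

Add that, for each $j$, every element is in exactly one $D_{j,r}$. Also add that some fact of a fresh relation has distinct entries carrying a copy of $\mathcal F_0$. We obtain a GF sentence and a UCQ, and an expansion of $\mathcal A^*$ satisfies the first but not the second. By (F1), some finite structure does so too. Reading the values off the $D_{j,r}$ gives the required finite model. ∎

## C Clauses with attributes (Proof of Lemma 5)

Push negations to the atoms in each $\chi$, turning negated comparisons into comparisons. For attributes $f$ and $g$, replace $f(\vec x)<g(\vec y)$ by a fresh atom $L_{fg}(\vec x,\vec y)$, and $f(\vec x)\le g(\vec y)$ by $E_{fg}(\vec x,\vec y)$. Conjoin $\exists\vec z\,G_0(\vec z)$. The result $\Delta^\flat$ is a GF sentence in which the new atoms occur only positively. A *term* of a structure is a pair $(f,\vec a)$.

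**Unrestricted models.** For each relation $R$ of $\Delta$, add a clause saying that, on the terms over the elements of any $R$-fact, $E$ is a total preorder and $L$ is its strict part. The resulting sentence has size $(n\,w^w)^{O(1)}$ and width $O(w)$. Any model of $\Delta$ with $G_0$ nonempty yields a model of it.

Conversely, unravel a model of this sentence as in Appendix B. Start from a $G_0$-fact, form bags only from facts of relations of $\Delta$, and copy the $L$- and $E$-facts within each bag. Each bag carries a total preorder on its finitely many terms, and adjacent bags agree on shared terms.

Assign real values from the root downwards. At a new bag, the terms that already have values are those shared with the parent. By density, these values extend to a realization of the preorder of the bag. Terms that lie in no bag get value 0. The result satisfies $\Delta$, so (F2) gives the bound.

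**Finite models.** Here we must rule out cycles of comparisons that contain a strict one. To keep the sentence small, we represent terms by auxiliary elements called *tokens*.

Add to $\Delta^\flat$ that every fact $L_{fg}(\vec x,\vec y)$ or $E_{fg}(\vec x,\vec y)$ implies $\exists t\,T_f(\vec x,t)$ and $\exists t\,T_g(\vec y,t)$, for fresh relations $T_f$. Define
$$\Diamond_EY(t):=\bigvee_{f,g}\exists\vec x\,\Big(T_f(\vec x,t)\wedge\exists\vec y\,\big(E_{fg}(\vec x,\vec y)\wedge\exists t'\,(T_g(\vec y,t')\wedge Y(t'))\big)\Big),$$
and define $\Diamond_L$ in the same way. Finally add
$$\neg\exists t\ \big[\mathrm{gfp}\,Z.\ \mathrm{lfp}\,Y.\ \Diamond_LZ\vee\Diamond_EY\big](t).$$
This says that no path of tokens has infinitely many $L$-steps. The whole is a guarded fixpoint sentence of size polynomial in $n$ and width $O(w)$.

Given a finite model of $\Delta$ with $G_0$ nonempty, interpret $L$ and $E$ by the true comparisons and add one fresh token per term. Tokens occur in no fact of a relation of $\Delta$, so the clauses are unaffected. Along a path of tokens, values never decrease, and they increase at $L$-steps. There are finitely many values, so the sentence holds.

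Conversely, take a finite model of the sentence. Consider the digraph on terms whose arcs are the $L$- and $E$-facts. A cycle through an $L$-arc would give a forbidden path, by choosing a token for each of its terms. So there is no such cycle, and we can let $f(\vec a)$ be the largest number of $L$-arcs on a path ending at $(f,\vec a)$.

Then $L$-facts imply $<$ and $E$-facts imply $\le$. Since these atoms occur only positively in $\Delta^\flat$, the clauses of $\Delta$ hold. Again (F2) gives the bound. ∎

## D Emulating a range condition (Proof of Lemma 9)

To *anchor* a variable at $x$, $y$ or $z$ in some order is to require that it lie strictly below, or strictly above, that element. The requirement goes into $\lambda$ for variables of $\vec u$, which are anchored at $x$ or $z$. It goes into $\rho$ for variables of $\vec v$, which are anchored at $y$. We first treat orders $1$ and $b$, in three cases.

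*Case A: some $P_j$, say $P_1$, has a directed path of length two.* Let $v$ be its middle variable, and put $b=1$ and $\vec v=(v)$. Fix a linear extension of $P_1$ to all variables of $P$. Require $v=y$. Anchor the variables before $v$ below $x$, and those after $v$ above $z$. Also require each of these two groups to be strictly increasing along the extension. If $x\le_1y\le_1z$, all variables increase strictly along the extension, so $P_1$ holds.

*Case B: Case A fails, but some $P_j$, say $P_1$, is not a star.* No variable is both a tail and a head in $P_1$. If any two arcs shared a tail or a head, $P_1$ would be a star. So it has arcs $t\to h$ and $t'\to h'$ on four distinct variables.

Put $b=1$ and $\vec v=(h,t')$. Anchor $h$ above $y$, and $t'$ below $y$. Anchor all other tails below $x$, and all remaining variables above $z$. Each arc leads from below $x$ or $y$ to above $y$ or $z$. So $x\le_1y\le_1z$ implies $P_1$.

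*Case C: every $P_j$ is a star.* Then two of them, say $P_1$ and $P_2$, are nonempty. Put $b=2$. Pick one arc from each, and choose the partition $\vec u,\vec v$ so that both arcs cross it. This is possible because two edges always form a bipartite graph.

All crossing arcs of a star cross in the same direction. Reversing orders if necessary, those of $P_1$ go from $\vec u$ to $\vec v$, and those of $P_2$ go from $\vec v$ to $\vec u$. In order 1, anchor $\vec u$ at $x$ and $\vec v$ at $y$. In order 2, anchor $\vec u$ at $z$ and $\vec v$ at $y$. In each of these orders, tails go below their anchor and all other variables go above it. Then $x\le_1y\le_2z$ implies $P_1\wedge P_2$.

**The remaining orders.** Let $P$ have $n$ variables, and let $\vec s=(s_0,\dots,s_n)$. For each $j\notin\{1,b\}$, list the variables as $w_1,\dots,w_n$ along a linear extension of $P_j$. Require $s_{k-1}<_jw_k<_js_k$, in $\lambda$ or $\rho$ according to the side of $w_k$. These requirements imply $P_j$. This completes the proof of (1).

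**The finite structure.** Use fresh elements for all entries of the tuples $\vec u_{ik}$ and $\vec v_l$, except that $\vec v_l=(p_l)$ in Case A.

In orders $1$ and $b$, arrange disjoint convex clusters around $p_0,\dots,p_N$, in that order. Put each fresh element in the cluster of its anchor, on the required side and in the required relative order. Put $\vec s$ outside the clusters. In every other order, make $\vec s$ increasing and put each element in the interval required for its variable. This is consistent because each element stands for at most one variable. Thus $\lambda$ and $\rho$ hold.

In each case, $P$ contains a comparison in order 1 from the cluster of $x$ to that of $y$, and a comparison in order $b$ from the cluster of $y$ to that of $z$. These are the two arcs of the path in Case A, the arcs $t\to h$ and $t'\to h'$ in Case B, and the chosen arcs in Case C. Hence $P(\vec u_{ik},\vec v_l)$ implies $i\le l\le k$, which proves (2). ∎
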